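\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\sS}{\mathsf S}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A global maximum principle for time-symmetric forward-backward doubly stochastic systems with nonconvex control domains and initial-terminal state constraints}
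\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully coupled time-symmetric forward-backward doubly stochastic control system. The running control, the initial state and the terminal state range over arbitrary Borel sets, both noise coefficients contain the control, and the free end points are constrained in expectation. We assume $C^1$ data with the usual growth, a contraction condition on the noise coefficients, and uniform solvability of the linearized system, which follows from monotonicity. If the coefficients and the running cost are also $C^2$ in the martingale integrands, we prove a pointwise global maximum principle in all dimensions, in which algebraic inequalities replace the second-order adjoint equation. For scalar Brownian motions we obtain an explicit principle without second derivatives. If the end-point functions have Lipschitz gradients, the optimal initial and terminal states satisfy global inequalities with explicit constants, which are attained in examples.
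\end{abstract}

\textbf{Keywords} Forward-backward doubly stochastic differential equations, Nonconvex control domain, State constraints, Smooth variational principle, Stochastic maximum principle.

\textbf{AMS} 93E20, 60H10

\section{Introduction}

Forward-backward stochastic differential equations (FBSDEs) are the Hamiltonian systems of stochastic control. Their doubly stochastic theory begins with Pardoux and Peng \cite{PP}, who added a backward It\^o integral to a backward equation and thereby represented solutions of quasilinear stochastic partial differential equations. Peng and Shi \cite{PS} coupled two such backward doubly stochastic differential equations (BDSDEs) running in opposite directions. With a control $u$, their system is
\begin{equation}\label{state}
\left\{\begin{aligned}
-dx_t&=F(t,\Theta_t,u_t)dt+G(t,\Theta_t,u_t)dW_t-z_tdB_t,& x_0&=\xi,\\
-dy_t&=f(t,\Theta_t,u_t)dt+g(t,\Theta_t,u_t)dB_t-q_tdW_t,& y_T&=\eta,
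\end{aligned}\right.
\end{equation}
where $\Theta=(x,y,z,q)$.

Ji, Wei and Zhang \cite{JWZ}, using the terminal perturbation method (see \cite{JZ}), treat $\xi\in K_1$, $\eta\in K_2$ and $u_t\in K$ as controls. They minimize
\begin{equation}\label{cost}
J=\E\Big[\int_0^TL(t,\Theta_t,u_t)dt+\chi(\xi)+\lambda(\eta)+\phi(x_T)+\gamma(y_0)\Big]
\end{equation}
subject to
\begin{equation}\label{constr}
\E\psi(x_T)=a_1,\qquad \E h(y_0)=a_2 .
\end{equation}
Their maximum principle requires $K,K_1,K_2$ to be convex, and their Remark 2.1 poses the removal of convexity as an open problem.

For forward equations, nonconvex domains with controlled diffusion were treated by Peng \cite{Peng} with a second-order adjoint equation. Extensions to FBSDEs are due to Yong \cite{Yong}, Hu \cite{Hu}, and Hu, Ji and Xue \cite{HJX}; see \cite{HLW} for recent work. For doubly stochastic systems, the principles of \cite{HPW,ZS2,SW} assume a convex domain, and conditions obtained through measure-valued controls appear in \cite{AG}. The result closest to ours is that of Zhang and Shi \cite{ZS}. They allow a nonconvex $K$ in a fully coupled system, provided that neither $G$ nor $g$ contains the control, and they leave controlled noise for later work.

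Here $K,K_1,K_2$ are arbitrary Borel sets and every coefficient may contain the control. We assume $C^1$ data, a contraction condition on $(G,g)$, and uniform solvability of the linearized system. These assumptions hold in the monotone setting of \cite{PS,JWZ}. Theorem \ref{main} gives the following necessary conditions, all with the same multiplier.
\begin{itemize}
\item[(i)] If $F,f,G,g,L$ are $C^2$ in $(z,q)$, then in all dimensions $u^*_t$ minimizes a corrected Hamiltonian over $K$. The correction involves two matrices subject to algebraic inequalities. No second derivatives in $(x,y)$ and no boundedness of the adjoint processes are needed.
\item[(ii)] If $W$ and $B$ are scalar, an explicit global principle holds for $C^1$ data, in all state dimensions.
\item[(iii)] If $G$ does not depend on $q$ and $g$ does not depend on $z$, and in some further cases, Pontryagin's inequality holds up to an explicit quadratic term. This term vanishes when $L$ is Lipschitz or concave in $(z,q)$, although the noise is controlled.
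\item[(iv)] If $\phi,\psi,\gamma,h$ have Lipschitz gradients, then $\xi^*$ and $\eta^*$ satisfy global inequalities on $K_1$ and $K_2$.
\item[(v)] For convex sets, the variational inequalities of \cite{JWZ} hold.
\end{itemize}
Parts (i) and (iv) answer the question of \cite{JWZ} under the additional smoothness just stated.

The mechanism is specific to doubly stochastic equations. If a spike in $G$ occurs on a rare event determined by the near future of $B$, then $z$ absorbs almost all of it, and it does not propagate. To use this, we penalize the state equation, an idea going back to Balakrishnan \cite{Bal}. We treat \eqref{constr} with a distance-type functional as in \cite{JWZ}, but apply the Borwein--Preiss principle \cite{BP} instead of Ekeland's. The reduction to frozen coefficients is modelled on the necessity of quasiconvexity in the calculus of variations \cite{Mey}, and the sawtooth variation behind (ii) comes from the same subject. A shift of the martingale integrand inside the Hamiltonian already occurs in \cite{Hu,HJX}.

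Sections 2.1 and 2.2 contain the tools and the assumptions. Section 2.3 proves the maximum principle. Section 3 gives explicit special cases and examples of sharpness.

\section{The main problem}

\subsection{Preliminaries}

Let $W$ and $B$ be independent Brownian motions in $\R^d$ and $\R^l$, with $d,l\ge1$. Put $\F_t=\F^W_t\vee\F^B_{t,T}$, where $\F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$; all $\sigma$-fields are completed. A jointly measurable process is \emph{adapted} if it is $\F_t$-measurable at time $t$, and $M^2$ is the space of square integrable adapted processes. We write $\|\cdot\|$ for the norms of $L^2(\Omega)$ and $M^2$. Matrices carry the Frobenius product, and integrals in $dB$ are backward It\^o integrals. Time reversal interchanges the two equations of \eqref{state}; this is what ``by symmetry'' means below.

Let $Y$ be continuous and adapted, with $\E\sup_t|Y_t|^2<\infty$ and $dY=a\,dt+\sigma dW+\tau dB$, where $a,\sigma,\tau\in M^2$. By \cite{PP}, It\^o's formula holds for $\varphi(Y)$, $\varphi\in C^2$, with second-order term $\frac12\mathrm{tr}[\varphi''(Y)(\sigma\sigma^\top-\tau\tau^\top)]dt$. For two such processes,
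\begin{equation}\label{ito}
\E\ip{Y_t}{\hat Y_t}\Big|_{t_0}^{t_1}=\E\int_{t_0}^{t_1}\big(\ip a{\hat Y}+\ip Y{\hat a}+\ip\sigma{\hat\sigma}-\ip\tau{\hat\tau}\big)dt .
\end{equation}

Write $X=(x,y)\in\R^n\times\R^k$, $\zeta=(z,q)\in\R^{n\times l}\times\R^{k\times d}$ and $\Theta=(X,\zeta)$. On $[t_0,t_1]$ consider \emph{data} $\pi=(\alpha,\beta,\mathsf b,\sS)$, where $\alpha\in L^2(\F_{t_0})$, $\beta\in L^2(\F_{t_1})$, and $\mathsf b=(\mathsf F,\mathsf f)$, $\sS=(\mathsf G,\mathsf g)$ belong to $M^2$. By \cite{PP}, the system
\begin{equation}\label{lin}
-dx=\mathsf Fdt+\mathsf GdW-zdB,\quad x_{t_0}=\alpha;\qquad
-dy=\mathsf fdt+\mathsf gdB-qdW,\quad y_{t_1}=\beta
\end{equation}
has a unique adapted square integrable solution $\Theta[\pi]$. Since $y_t=\E[\beta+\int_t^{t_1}\mathsf fds+\int_t^{t_1}\mathsf gdB\,|\,\F_t]$, and symmetrically for $x$, there is an absolute constant $C$ such that
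\begin{equation}\label{est}
\sup_t\|X_t\|+\|\zeta\|\le C\big(\|\alpha\|+\|\beta\|+\sqrt{t_1-t_0}\,\|\mathsf b\|+\|\sS\|\big).
\end{equation}
If $\mathsf b=0$, then \eqref{ito} gives
\begin{equation}\label{iso}
\|x_{t_1}\|^2+\|z\|^2=\|\alpha\|^2+\|\mathsf G\|^2,\qquad
\|y_{t_0}\|^2+\|q\|^2=\|\beta\|^2+\|\mathsf g\|^2 .
\end{equation}

\begin{lemma}\label{close}
Let $\mathsf b=0$. A change of $(\beta,\mathsf g)$ of norm $\|y_{t_0}\|$ makes $y_{t_0}$ vanish and leaves $x$ and $\zeta$ unchanged. If $\beta=0$, it remains $0$. The symmetric statement holds for $x_{t_1}$.
\end{lemma}

\begin{proof}
Put $\bar\beta=\E[\beta|\F_{t_0}]$ and $\bar{\mathsf g}_t=\E[\mathsf g_t|\F_{t_0}]$. The process $\bar y_t=\bar\beta+\int_t^{t_1}\bar{\mathsf g}dB$ is $\F^W_{t_0}\vee\F^B_{t,T}$-measurable. So it solves the second equation of \eqref{lin} with data $(\bar\beta,\bar{\mathsf g})$ and $\bar q=0$. Moreover $\bar y_{t_0}=y_{t_0}$. Subtract it and use \eqref{iso}.
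\end{proof}

We use the Borwein--Preiss principle in its Hilbert space form; see \cite{BP} and \cite[Chapter 1, \S4]{CLSW}.

\begin{lemma}\label{bp}
Let $\Psi$ be a lower semicontinuous function from a Hilbert space to $[0,\infty]$, and let $\Psi(w^*)<\inf\Psi+\eps$. For every $s>0$ there are $\bar w,w$ with $\|\bar w-w^*\|\le s$ and $\|w-\bar w\|\le s$ such that $w$ minimizes $\Psi+\eps s^{-2}\|\cdot-\bar w\|^2$.
\end{lemma}

\subsection{Problem formulation}

Let $K$, $K_1\subset\R^n$ and $K_2\subset\R^k$ be nonempty Borel subsets of Euclidean spaces. Let $U$ be the set of $(\xi,\eta,u)\in L^2(\F_0)\times L^2(\F_T)\times M^2$ with values in $K_1\times K_2\times K$ almost everywhere. Put $b=(F,f)$ and $S=(G,g)$, and let $\mathbb D$ be the Hilbert space of data on $[0,T]$. We assume:

\begin{itemize}
\item[(H1)] $b,S,L$ are adapted, and $C^1$ in $(\Theta,u)$. The processes $b(\cdot,0,0)$ and $S(\cdot,0,0)$ lie in $M^2$, and $L(\cdot,0,0)$ is integrable. The functions $\chi,\lambda,\phi,\gamma$ and the vector functions $\psi,h$ are deterministic and $C^1$. Uniformly in $(t,\omega)$, the derivatives of $b,S$ are bounded and the other first derivatives grow at most linearly.
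\item[(H2)] $S$ is $\kappa$-Lipschitz in $\zeta$, for some $\kappa<1$.
\item[(H3)] For every $(\Theta,u)\in M^2$ with $u$ taking values in $K$, the operator
\[
\cA\pi=\pi-\big(0,\,0,\,b_\Theta(\cdot,\Theta,u)\Theta[\pi],\,S_\Theta(\cdot,\Theta,u)\Theta[\pi]\big)
\]
is invertible on $\mathbb D$, and the inverses are uniformly bounded.
\end{itemize}
The next assumption is used only where it is mentioned.
\begin{itemize}
\item[(H4)] $b_{\zeta\zeta},S_{\zeta\zeta},L_{\zeta\zeta}$ exist and are continuous in $(\Theta,u)$.
\end{itemize}

In \cite{JWZ} the squared Lipschitz constants of $G$ and $g$ in $\zeta$ are smaller than $\frac12$, which gives (H2). Assumption (H3) says that the linearized system is uniformly well posed. It covers the monotonicity condition used in \cite{JWZ}, which we write with the pairing of variables of \cite{PS}.

\begin{lemma}\label{mono}
Under (H1) and (H2), each of the following implies (H3).
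\begin{itemize}
\item[(a)] $(f,g)$ does not depend on $(x,z)$, or $(F,G)$ does not depend on $(y,q)$.
\item[(b)] $n=k$ and, for some $\nu>0$, all increments in $\Theta$ satisfy
\[
\ip{\Delta F}{\Delta y}+\ip{\Delta f}{\Delta x}+\ip{\Delta G}{\Delta q}-\ip{\Delta g}{\Delta z}\ge\nu|\Delta\Theta|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), solve the two linear BDSDEs successively, by \cite[Theorem 1.1]{PP} and the standard $L^2$ estimate.

In case (b), let $\pi'=((1-s)I+s\cA)\pi$ with $0\le s\le1$. Formula \eqref{ito} for $\ip xy$ gives $s\nu\|\Theta[\pi]\|^2\le C\|\pi'\|\|\pi\|$. Also $\|\pi\|\le\|\pi'\|+Cs\|\Theta[\pi]\|$. Hence $\|\pi\|\le C\|\pi'\|$ uniformly in $s$, and the method of continuity applies.
\end{proof}

\begin{definition}
An element of $U$, together with a solution of \eqref{state}, is \emph{feasible} if \eqref{constr} holds. It is \emph{optimal} if it minimizes $J$ among the feasible elements.
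\end{definition}

We fix an optimal $(\xi^*,\eta^*,u^*)$, with trajectory $\Theta^*$ and cost $J^*$. Let $c_L$ be the infimum of the numbers $c>0$ for which there is $C$ such that, for all arguments,
\begin{equation}\label{cL}
L(t,X,\zeta+\zeta',u)-L(t,X,\zeta,u)\le c|\zeta'|^2+C(1+|X|^2+|\zeta|^2+|u|^2).
\end{equation}
By (H1), $c_L<\infty$. If $L$ is uniformly Lipschitz or concave in $\zeta$, then $c_L=0$.

\subsection{Stochastic Maximum Principle}

\subsubsection{Variational equations}

Our variational equations are nonlinear and have no drift. Let $\Sigma(t,\zeta)$ be adapted on $[t_0,t_1]$ and $\kappa$-Lipschitz in $\zeta$, with $\Sigma(\cdot,0)\in M^2$. Consider
\begin{equation}\label{var}
(X,\zeta)=\Theta[(0,\beta,0,\Sigma(\cdot,\zeta))].
\end{equation}
By \eqref{iso} this is a fixed point problem for a $\kappa$-contraction, so it has a unique solution.

Let $\mathcal W$ be generated by the increments of $W$ on $[t_0,t_1]$. For a random variable $Y$ and a process $a$, put
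\[
[Y]=\big\|\E(|Y|^2\,|\,\mathcal W)^{1/2}\big\|_{L^{3/2}},\qquad
[a]=\Big\|\E\Big(\int_{t_0}^{t_1}|a_t|^2dt\,\Big|\,\mathcal W\Big)^{1/2}\Big\|_{L^{3/2}} .
\]
The following lemma shows that an input carried by a rare event is absorbed.

\begin{lemma}\label{absorb}
There is a function $\varpi$, depending only on $\kappa$, with $\varpi(0+)=0$ and the following property. If
\[
\|\beta\|+\|\Sigma(\cdot,0)\|\le N\quad\text{and}\quad[\beta]+[\Sigma(\cdot,0)]\le sN,
\]
then the solution of \eqref{var} satisfies $\|y_{t_0}\|\le\varpi(s)N$. When $\beta=0$, the same holds for $x_{t_1}$ if $[\cdot]$ is defined with the increments of $B$.
\end{lemma}

\begin{proof}
We first show that the solution of \eqref{lin} with $\alpha=0$ and $\mathsf b=0$ satisfies
\begin{equation}\label{mixed}
\|y_{t_0}\|\le[\beta]+[\mathsf g],\qquad[\zeta]\le C([\beta]+[\sS]),
\end{equation}
with an absolute constant $C$. The fields $\mathcal W$ and $\F_{t_0}$ are independent. We may therefore view all variables as $\mathcal W$-measurable with values in the Hilbert space $L^2(\F_{t_0})$, and $[Y]$ is then the $L^{3/2}$ norm of $Y$. The Burkholder--Davis--Gundy inequalities in Hilbert space \cite{MR}, with Doob's inequality, give
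\[
C^{-1}[a]\le\Big[\int a\,dW\Big]\le C[a]\qquad(a\in M^2).
\]
The conditional It\^o isometry gives $[\int a\,dB]=[a]$.

In $\int\mathsf GdW=-x_{t_1}+\int z\,dB$, the two terms on the right are orthogonal given $\mathcal W$. Hence $[z]\le C[\mathsf G]$. Next, $Y=\beta+\int\mathsf gdB$ equals $y_{t_0}+\int q\,dW$, and $y_{t_0}$ is the Hilbert space valued mean of $Y$. Hence $\|y_{t_0}\|\le[Y]$ and $[q]\le2C[Y]$. This proves \eqref{mixed}.

Let $(X^i,\zeta^i)$ be the Picard iterates for \eqref{var}, starting from $\zeta^0=0$. By \eqref{mixed} and induction, $[\zeta^i]+\|y^i_{t_0}\|\le C_isN$ for $i\ge1$, with absolute constants $C_i$. By \eqref{iso},
\[
\|y_{t_0}-y^i_{t_0}\|\le\kappa\|\zeta-\zeta^{i-1}\|\le\kappa^iN/(1-\kappa).
\]
Take $\varpi(s)=\inf_i\{C_is+\kappa^i/(1-\kappa)\}$. The last assertion follows by symmetry.
\end{proof}

A \emph{frozen system} consists of deterministic $C^1$ functions $S_i=(G_i,g_i)$ and $\cE_i$ of $\zeta$, for $i=0,1$. The $S_i$ are $\kappa$-Lipschitz, the $\cE_i$ are real with gradients of linear growth, and $S_0,\cE_0,\nabla\cE_0$ vanish at $0$. The index $0$ will stand for the reference control and $1$ for its competitor.

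A \emph{cell} is an interval $[0,\ell]$ with its own pair $(W,B)$ and the corresponding fields $\F_s$. For a set $A\subset[0,\ell]\times\Omega$ with adapted indicator, put $S_A=1_AS_1+1_{A^c}S_0$, and define $\cE_A$ likewise.

\begin{definition}
A frozen system is \emph{positive} if there is $M\ge0$ such that
\begin{equation}\label{pos}
\E\int_0^\ell\cE_A(\zeta_s)ds+M\big(\|S_A(\zeta)-\sS\|^2+\|x_\ell\|^2+\|y_0\|^2\big)\ge0
\end{equation}
for every cell, every such $A$ and every $\sS\in M^2$, where $(X,\zeta)=\Theta[(0,0,0,\sS)]$.
\end{definition}

By Brownian scaling and Lemma \ref{close}, it suffices to check \eqref{pos} when $\ell=1$ and $X_0=X_1=0$. The general case then holds with $2M$. Put
\[
\sigma_i(\zeta)=\binom{-G_i(\zeta)}{q},\qquad\tau_i(\zeta)=\binom{z}{-g_i(\zeta)},
\]
and let $S',\sigma',\tau'$ be the derivatives of $S_0,\sigma_0,\tau_0$ at $0$.

\begin{lemma}\label{frozen}
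Every positive frozen system has the following properties.
\begin{itemize}
\item[(a)] Let $\cE_0\in C^2$ and $Q(\zeta)=\frac12\cE_0''(0)[\zeta,\zeta]$. Let $P^\pm$ be symmetric matrices of order $n+k$, and put $\cH_i=\cE_i+\ip{P^+\sigma_i}{\sigma_i}-\ip{P^-\tau_i}{\tau_i}$. Suppose that $\cH_0\le0$ and that, for both signs and all $\zeta$,
\begin{equation}\label{lmi0}
Q(\zeta)+\ip{P^\pm\sigma'\zeta}{\sigma'\zeta}-\ip{P^\pm\tau'\zeta}{\tau'\zeta}\le0 .
\end{equation}
Then $\sup\cH_1\ge0$.
\item[(b)] If $d=l=1$, $\iota\in\{-1,1\}$ and $\bar\zeta=\iota S_1(\bar\zeta)$, then $\cE_1(\bar\zeta)\ge0$.
\item[(c)] Suppose that $G_1(0)=0$ or $g_0(\cdot,0)\equiv0$, and that $g_1(0)=0$ or $G_0(0,\cdot)\equiv0$. If $\cE_0\le c|\zeta|^2+C$ with $c\ge0$, then $\cE_1(0)+c|S_1(0)|^2/(1-\kappa^2)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use the cell $[0,3]$ and put $O=[0,1]\cup[2,3]$. Choose events $A^W\in\sigma(W_1)$ and $A^B\in\sigma(B_3-B_2)$ of probability $\eps$, and let $A=[1,2]\times(A^W\cap A^B)$. Solve \eqref{var} with $\beta=0$, with $\Sigma=S_A$ on $(1,2)$, and with $\Sigma(\zeta)=S'\zeta$ on $O$. Then $\|\Sigma(\cdot,0)\|=|S_1(0)|\eps$, and $[\Sigma(\cdot,0)]=|S_1(0)|\eps^{7/6}$ for both versions of $[\cdot]$. Lemma \ref{absorb} gives
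\begin{equation}\label{leak}
\|X_0\|^2+\|X_3\|^2=o(\eps^2).
\end{equation}

We next describe the solution on $[1,2]$. Call a variable \emph{exterior} if it depends only on the increments of $(W,B)$ in $O$. Let $\mathcal V\subset M^2$ be the closed subspace of processes which are
\begin{itemize}
\item linear in $B_2-B_1$ on $[0,1]$, with exterior coefficients;
\item exterior and constant in time on $(1,2)$;
\item linear in $W_2-W_1$ on $[2,3]$, with exterior coefficients.
\end{itemize}
The map $\zeta\mapsto\Sigma(\cdot,\zeta)$ preserves $\mathcal V$. So does the map $\sS\mapsto\zeta$ given by \eqref{lin}. Indeed, let $\mathsf G\in\mathcal V$ have the value $\mathsf G^\circ$ on $(1,2)$. On $[0,1]$ the variable $B_2-B_1$ is a parameter, so $(x,z)$ is linear in it. Thus $x_1=-z^\circ(B_2-B_1)$, where $z^\circ$ is $\F^W_1\vee\F^B_{2,3}$-measurable. On $[1,2]$ the solution is therefore
\[
x_s=-\mathsf G^\circ(W_s-W_1)-z^\circ(B_2-B_s),\qquad z_s=z^\circ .
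\]
Hence $x_2$, and then $(x,z)$ on $[2,3]$, is linear in $W_2-W_1$. The argument for $(y,q)$ is symmetric.

The fixed point thus lies in $\mathcal V$. On $(1,2)$ we have $\zeta_s=\zeta^\circ$ and
\[
X_s=\sigma^\circ(W_s-W_1)-\tau^\circ(B_2-B_s),\qquad\sigma^\circ=\sigma_A(\zeta^\circ),\quad\tau^\circ=\tau_A(\zeta^\circ).
\]
By independence, $\E\ip{P^+X_2}{X_2}=\E\ip{P^+\sigma^\circ}{\sigma^\circ}$ and $\E\ip{P^-X_1}{X_1}=\E\ip{P^-\tau^\circ}{\tau^\circ}$. On $O$ we have $dX=\sigma'\zeta\,dW+\tau'\zeta\,dB$. Apply \eqref{ito} to $\ip{P^-X}X$ on $[0,1]$ and to $\ip{P^+X}X$ on $[2,3]$. With \eqref{lmi0} and \eqref{leak}, this gives
\begin{equation}\label{outer}
\E\int_OQ(\zeta_s)ds\le\E\big[\ip{P^+\sigma^\circ}{\sigma^\circ}-\ip{P^-\tau^\circ}{\tau^\circ}\big]+o(\eps^2).
\end{equation}

Now stretch each interval of $O$ to length $N$ by Brownian scaling. The process $X$ is only time-changed, while $\zeta$ and $\sS=\Sigma(\cdot,\zeta)$ are divided by $\sqrt N$ there. On the stretched cell, \eqref{pos} reads
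\[
0\le\E\cE_A(\zeta^\circ)+\E\int_O\Big[N\cE_0\Big(\frac{\zeta_s}{\sqrt N}\Big)+M\Big|\sqrt NS_0\Big(\frac{\zeta_s}{\sqrt N}\Big)-S'\zeta_s\Big|^2\Big]ds+M(\|X_0\|^2+\|X_3\|^2).
\]
The integrand is bounded in absolute value by $C|\zeta_s|^2$, and tends to $Q(\zeta_s)$ as $N\to\infty$. By \eqref{leak}, \eqref{outer} and $\cH_0\le0$,
\[
0\le\E\cH_A(\zeta^\circ)+o(\eps^2)\le\eps^2\sup\cH_1+o(\eps^2).
\]
Divide by $\eps^2$ and let $\eps\to0$.

(b) On the cell $[0,1]$ let $Y_s=W_s+\iota(B_1-B_s)$. It is adapted, and standard normal for each $s$. The second-order term in It\^o's formula vanishes, so
\[
d\varphi(Y)=\varphi'(Y)(dW-\iota\,dB).
\]
Since $Y_s$ has a density, this extends by mollification to Lipschitz $\varphi$. Let $V=\bigcup_{i\in\mathbb Z}[i/N,(i+\eps)/N)$, and take $\varphi'=1_V-\eps$ with $|\varphi|\le1/N$. Then
\[
X=\varphi(Y)\sigma_1(\bar\zeta),\qquad\zeta=\varphi'(Y)\bar\zeta,\qquad\sS=\varphi'(Y)S_1(\bar\zeta)
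\]
satisfy \eqref{lin} with $\mathsf b=0$, because $\tau_1(\bar\zeta)=-\iota\sigma_1(\bar\zeta)$. The boundary values are $O(1/N)$. By \eqref{iso}, replacing $\alpha,\beta$ by $0$ changes $\zeta,x_1,y_0$ by $O(1/N)$ in norm.

Take $A=\{Y_s\in V\}$, whose measure tends to $\eps$ as $N\to\infty$. Both $S_1((1-\eps)\bar\zeta)-(1-\eps)S_1(\bar\zeta)$ and $S_0(-\eps\bar\zeta)+\eps S_1(\bar\zeta)$ are $O(\eps)$. In the limit, \eqref{pos} therefore yields
\[
\eps\cE_1((1-\eps)\bar\zeta)+(1-\eps)\cE_0(-\eps\bar\zeta)+CM\eps^2\ge0 .
\]
Divide by $\eps$ and let $\eps\to0$, using $\nabla\cE_0(0)=0$.

(c) Use the cell $[0,1+2\rho]$ and $A=[\rho,1+\rho]\times(A^W\cap A^B)$, where $A^W\in\sigma(W_\rho)$ and $A^B\in\sigma(B_{1+2\rho}-B_{1+\rho})$ have probability $\eps$. On the middle interval put
\[
\zeta=0,\qquad X_s=1_{A^W\cap A^B}\big(-G_1(0)(W_s-W_\rho),\ g_1(0)(B_{1+\rho}-B_s)\big).
\]
On the last interval put $(y,q)=0$, and continue $x$ by $-dx=G_0(z,0)dW-zdB$. There $g_0(z,0)=0$, either by assumption or because $G_1(0)=0$ forces $z=0$. Proceed symmetrically on the first interval.

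We have constructed the solution of \eqref{var} with $\beta=0$ and $\Sigma=S_A$. By Lemma \ref{absorb}, its squared boundary norms are $o(\eps^2)$, uniformly in $\rho$. By \eqref{iso}, $\|\zeta\|^2\le\eps^2|S_1(0)|^2+\kappa^2\|\zeta\|^2$. So \eqref{pos} gives
\[
\eps^2\cE_1(0)+\frac{c\,\eps^2|S_1(0)|^2}{1-\kappa^2}+2C\rho+o(\eps^2)\ge0 .
\]
Let $\rho\to0$, divide by $\eps^2$, and let $\eps\to0$.
\end{proof}

\subsubsection{Variational inequality}

We now treat the data and the controls as independent variables. For $w=(\pi,\xi,\eta,u)$ with $\pi\in\mathbb D$, let $\Theta=\Theta[\pi]$, define $J(w)$ by \eqref{cost}, and put
\[
\cC(w)=(\E\psi(x_T)-a_1,\ \E h(y_0)-a_2),\qquad
\cR(w)=(\xi,\eta,b(\cdot,\Theta,u),S(\cdot,\Theta,u))-\pi .
\]
These maps are locally Lipschitz, and $\cR(w)=0$ is the state equation. Let $w^*$ be the optimal point.

Choose dense sequences $(v_i)$, $(\xi_i)$, $(\eta_i)$ in $K$, $K_1$, $K_2$. Let $U_j\subset U$ consist of the controls with
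\[
u_t\in\{u_t^*,v_1,\dots,v_j\},\qquad\xi\in\{\xi^*,\xi_1,\dots,\xi_j\},\qquad\eta\in\{\eta^*,\eta_1,\dots,\eta_j\}.
\]
If one of $K,K_1,K_2$ is convex, replace the corresponding finite set by its convex hull. In every case $U_j$ is closed. Define
\[
\Psi_j(w)=\big((J(w)-J^*+j^{-3})_+^2+|\cC(w)|^2+\|\cR(w)\|^2\big)^{1/2}
\]
on $\mathbb D\times U_j$, and $\Psi_j=\infty$ elsewhere. By optimality $\Psi_j>0$, and $\Psi_j(w^*)=j^{-3}$.

Lemma \ref{bp}, with $\eps=2j^{-3}$ and $s=1/j$, gives $w^j,\bar w^j\to w^*$ such that $w^j$ minimizes $\Psi_j+\frac2j\|\cdot-\bar w^j\|^2$. Put $e^j=\frac4j(w^j-\bar w^j)$, $M_j=1/(2\Psi_j(w^j))$, and
\[
\big(\mu_0^j,(\mu^j_1,\mu^j_2),\bp^j\big)=\frac{\big((J(w^j)-J^*+j^{-3})_+,\ \cC(w^j),\ \cR(w^j)\big)}{\Psi_j(w^j)} .
\]
Then $\mu^j_0\ge0$, $|\mu^j|^2+\|\bp^j\|^2=1$ and $e^j\to0$. For any $\mu=(\mu_0,\mu_1,\mu_2)$ and $\bp=(\bp_0,\bp_T,(m,r),(p,\delta))\in\mathbb D$, define
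\begin{equation}\label{ham}
\begin{gathered}
H(t,\Theta,u)=\mu_0L+\ip{m_t}F+\ip{r_t}f+\ip{p_t}G+\ip{\delta_t}g,\\
\Phi=\mu_0\phi+\ip{\mu_1}\psi,\qquad\Gamma=\mu_0\gamma+\ip{\mu_2}h .
\end{gathered}
\end{equation}
By (H1), the map $(\Theta,u)\mapsto H_\Theta(\cdot,\Theta,u)$ is continuous on $M^2$ and bounded on bounded sets.

We omit the index $j$ when it is fixed. Let $w+\tilde w\in\mathbb D\times U_j$, and let tildes denote the resulting increments. The concavity of the square root and the inequality $(s+t)_+^2\le s_+^2+2s_+t+t^2$ give
\begin{equation}\label{raw}
\mu_0\tilde J+\ip{(\mu_1,\mu_2)}{\tilde\cC}+\ip\bp{\tilde\cR}+\ip e{\tilde w}+\mathcal N\ge0,
\end{equation}
where
\[
\mathcal N=\tfrac2j\|\tilde w\|^2+M(|\tilde J|^2+|\tilde\cC|^2+\|\tilde\cR\|^2).
\]
The variable $\pi$ is unconstrained and $\mathcal N=O(\|\tilde w\|^2)$ near $0$. Differentiating in $\pi$, we find that for all $\tilde\pi\in\mathbb D$
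\begin{equation}\label{stat}
\E\Big[\int_0^T\ip{H_\Theta}{\tilde\Theta}dt+\ip{\Phi_x(x_T)}{\tilde x_T}+\ip{\Gamma_y(y_0)}{\tilde y_0}\Big]=\ip{\bp-e^\pi}{\tilde\pi}.
\end{equation}
Subtracting \eqref{stat} from \eqref{raw} gives the variational inequality
\begin{equation}\label{vi}
\begin{aligned}
0\le{}&\E\int_0^T\big[H(t,\Theta+\tilde\Theta,u+\tilde u)-H(t,\Theta,u)-\ip{H_\Theta(t,\Theta,u)}{\tilde\Theta}+\ip{e^u}{\tilde u}\big]dt\\
&+\E\big[\Phi(x_T+\tilde x_T)-\Phi(x_T)-\ip{\Phi_x(x_T)}{\tilde x_T}\big]\\
&+\E\big[\Gamma(y_0+\tilde y_0)-\Gamma(y_0)-\ip{\Gamma_y(y_0)}{\tilde y_0}\big]\\
&+\E\big[\mu_0(\chi(\xi+\tilde\xi)-\chi(\xi))+\ip{\bp_0+e^\xi}{\tilde\xi}\big]\\
&+\E\big[\mu_0(\lambda(\eta+\tilde\eta)-\lambda(\eta))+\ip{\bp_T+e^\eta}{\tilde\eta}\big]+\mathcal N .
\end{aligned}
\end{equation}

\begin{lemma}\label{conv}
Along a subsequence, $\mu^j\to\mu\ne0$ and $\bp^j\to\bp$ strongly in $\mathbb D$.
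\end{lemma}

\begin{proof}
Pass to a subsequence with $\mu^j\to\mu$. Let $\cA_j$ and $\cA$ be the operators of (H3) at $w^j$ and $w^*$. Identity \eqref{stat} says that
\[
\cA_j^\top\bp^j=\nabla_\pi\big(\mu_0^jJ+\ip{(\mu^j_1,\mu^j_2)}\cC\big)(w^j)+e^{j,\pi}.
\]
By (H1) the right side converges in $\mathbb D$, and by (H3) its limit equals $\cA^\top\bp$ for a unique $\bp$. The coefficients $b_\Theta,S_\Theta$ at $w^j$ are bounded and converge in measure, so $\cA_j^\top\bp\to\cA^\top\bp$. Hence
\[
\|\bp^j-\bp\|\le C\|\cA_j^\top\bp^j-\cA_j^\top\bp\|\to0 .
\]
If $\mu=0$, then $\bp=0$, which contradicts $|\mu|^2+\|\bp\|^2=1$.
\end{proof}

Let $H^j$ be the Hamiltonian of $(\mu^j,\bp^j)$, and put
\begin{equation}\label{excess}
\begin{aligned}
\Delta S^j(t,\zeta,v)&=S(t,X^j_t,\zeta^j_t+\zeta,v)-S(t,\Theta^j_t,u^j_t),\\
\cE^j(t,\zeta,v)&=H^j(t,X^j_t,\zeta^j_t+\zeta,v)-H^j(t,\Theta^j_t,u^j_t)-\ip{H^j_\zeta(t,\Theta^j_t,u^j_t)}\zeta .
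\end{aligned}
\end{equation}
Let $\mathsf k_t=1+|\Theta^j_t|+|u^j_t|+|(m^j,r^j,p^j,\delta^j)_t|$, which belongs to $M^2$. By \eqref{cL},
\begin{equation}\label{growth}
\cE^j(t,\zeta,u^j_t)\le c|\zeta|^2+C_c\mathsf k_t^2\qquad\text{for every }c>\mu_0^jc_L .
\end{equation}

\begin{lemma}\label{local}
Fix $j$ and $v\in\{v_1,\dots,v_j\}$. Put $v^0=u^j_t$ and $v^1=v$. For almost every $(t,\omega)$, the frozen system
\[
S_i^j=\Delta S^j(t,\cdot,v^i),\qquad\cE^j_i=\cE^j(t,\cdot,v^i)+\vartheta_j(|\cdot|^2+i)\qquad(i=0,1)
\]
is positive. Here $\vartheta_j=\frac{C_0}j(2+|v-u^j_t|^2)+|e^{j,u}_t||v-u_t^j|$, and $C_0$ depends only on the Lipschitz constant of $b$.
\end{lemma}

\begin{proof}
For $a=(\zeta,\sS,i)$ with $i\in\{0,1\}$, put
\[
\Xi(t,a)=\cE(t,\zeta,v^i)+M|\Delta S(t,\zeta,v^i)-\sS|^2+\tfrac{C_0}j\big(|\zeta|^2+|\sS|^2+i|v-u_t|^2\big)+i\ip{e^u_t}{v-u_t}.
\]
Each $\Xi(\cdot,a)$ is integrable. If $a$ and $a'$ have the same last coordinate, then
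\begin{equation}\label{lip}
|\Xi(t,a)-\Xi(t,a')|\le C(\mathsf k_t+|a|+|a'|)|a-a'| .
\end{equation}
Let $t_0<T$ be a Lebesgue point of the $L^1(\Omega)$-valued functions $\mathsf k^2$ and $\Xi(\cdot,a)$, for all rational $a$. Almost every $t_0$ has this property.

\emph{Step 1: the variation.} On the unit cell fix a set $A$ and a solution $(X^c,\zeta^c)=\Theta[(0,0,0,\sS^c)]$ with $X^c_0=X^c_1=0$. Put $Z=(\zeta^c,\sS^c,1_A)$. Transfer it to $I=[t_0,t_0+\rho]$ by evaluating it on the rescaled increments of $(W,B)$ in $I$, and call the result $Z^\rho$.

Fix $t_1>t_0$ and $D\in\F^W_{t_0}\vee\F^B_{t_1,T}$, and let $\rho<t_1-t_0$. Write $1_DZ^\rho=(\zeta^\rho,\sS^\rho,i^\rho)$, extended by zero outside $I$. The factor $1_D$ can be moved inside both stochastic integrals over $I$. So the solution for the data $(0,0,0,\sS^\rho)$ is $(X^\rho,\zeta^\rho)$, where $X^\rho$ vanishes outside $I$ and $\sup_t\|X^\rho_t\|=O(\sqrt\rho)$. Take $\tilde\xi=\tilde\eta=0$ and
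\[
\tilde u=i^\rho(v-u),\qquad\mathsf b^\rho=b(\cdot,X,\zeta+\zeta^\rho,u+\tilde u)-b(\cdot,\Theta,u),\qquad\tilde\pi=(0,0,\mathsf b^\rho,\sS^\rho).
\]
The processes $\zeta^\rho,\sS^\rho,\tilde u,\mathsf b^\rho$ are supported in $I$ and have norm $O(\sqrt\rho)$. In particular $\int\|\mathsf b^\rho_t\|dt=O(\rho)$. The drift enters the proof of \eqref{est} only through this integral. Hence
\begin{equation}\label{small}
\|\tilde\Theta-(0,\zeta^\rho)\|+\|\tilde x_T\|+\|\tilde y_0\|=O(\rho).
\end{equation}

\emph{Step 2: the terms of \eqref{vi}.} By \eqref{small}, the mean value theorem and the continuity of $H_\Theta$ on $M^2$, the first line equals
\[
\E\int_I\big[\cE(t,\zeta^\rho,u+\tilde u)+\ip{e^u}{\tilde u}\big]dt+o(\rho).
\]
The terms in $\Phi$ and $\Gamma$ are $o(\rho)$ for the same reason. By (H1) and $\E\int_I\mathsf k^2dt=O(\rho)$, we have $|\tilde J|+|\tilde\cC|=O(\rho)$. By the choice of $\mathsf b^\rho$,
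\[
\|\tilde\cR\|=\|\Delta S(\cdot,\zeta^\rho,u+\tilde u)-\sS^\rho\|+O(\rho).
\]
Finally $2\|\tilde w\|^2\le C_0(\|\zeta^\rho\|^2+\|\sS^\rho\|^2+\|\tilde u\|^2)$ for a suitable $C_0$. Therefore
\begin{equation}\label{liminf}
\liminf_{\rho\to0}\frac1\rho\,\E\int_I1_D\,\Xi(t,Z^\rho_t)dt\ge0 .
\end{equation}

\emph{Step 3: freezing.} Let $\nu_Z$ be the law of $Z$ under $ds\otimes d\mathbb P$ on the cell. We claim that the expression in \eqref{liminf} converges to
\[
\E\Big[1_D\int\Xi(t_0,a)\nu_Z(da)\Big].
\]
By \eqref{lip} and approximation of $Z$ in $L^2$, it suffices to prove this when $Z$ takes finitely many rational values. The choice of $t_0$ then allows us to replace $\Xi(t,a)$ by $\Xi(t_0,a)$. By martingale convergence, we may replace the latter by its conditional expectation given $\F^W_{t_0}\vee\F^B_{t_0+\rho,T}$. This field contains $D$ and is independent of $Z^\rho$, which proves the claim.

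As $t_1$ varies, the sets $D$ form an algebra generating $\F_{t_0}$. Hence $\int\Xi(t_0,a)\nu_Z(da)\ge0$ almost surely. The triples $Z$ form a separable subset of $L^2$, and this integral is continuous in $Z$. So one null set of $(t_0,\omega)$ serves for all $Z$. Since $\|\sS^c\|=\|\zeta^c\|$ by \eqref{iso}, we obtain \eqref{pos} in the case $\ell=1$, $X_0=X_1=0$.
\end{proof}

We turn to the end points. For a function $\Phi$ with Lipschitz gradient, let $\Lambda(\Phi)$ be the least $\Lambda\ge0$ such that $\Phi-\Lambda|\cdot|^2$ is concave. Given $\mu$, put $c_*=\mu_0c_L/(1-\kappa^2)$ and
\begin{equation}\label{cT}
c_T=\begin{cases}c_*&\text{if $G$ does not depend on $q$},\\
c_*+\kappa^2(\Lambda(\Phi)-c_*)_+&\text{otherwise, if $\phi_x,\psi_x$ are Lipschitz}.\end{cases}
\end{equation}
Define $c_0$ in the same way, with $g,z,\Gamma,\gamma_y,h_y$ in place of $G,q,\Phi,\phi_x,\psi_x$. When they are defined, these constants are continuous in $\mu$.

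\begin{lemma}\label{terminal}
Suppose that $c_T$ is defined. There is $C_1$, independent of $j$, such that for $i\le j$, almost surely,
\[
\mu^j_0(\lambda(\eta_i)-\lambda(\eta^j))+\ip{\bp^j_T+e^{j,\eta}}{\eta_i-\eta^j}+(c_T^j+C_1/j)|\eta_i-\eta^j|^2\ge0 .
\]
\end{lemma}

\begin{proof}
Let $D\in\F_T$ be a set on which $\eta$ is bounded. Let $A_\rho\in\sigma(W_T-W_{T-\rho})$ have probability $\eps$, and put $\beta=(\eta_i-\eta)1_{D\cap A_\rho}$. On $[T-\rho,T]$, let $(X^\rho,\zeta^\rho)$ solve \eqref{var} with $\Sigma(t,\zeta)=\Delta S(t,\zeta,u_t)$, and write $\Sigma(\cdot,\zeta^\rho)=(\mathsf G,\mathsf g)$. Then $\|\mathsf G\|^2+\|\mathsf g\|^2\le\kappa^2\|\zeta^\rho\|^2$, so \eqref{iso} gives
\begin{equation}\label{energy}
\begin{gathered}
\|x^\rho_T\|^2+(1-\kappa^2)\|\zeta^\rho\|^2\le\|\beta\|^2,\\
\|x_T^\rho\|^2=\|\mathsf G\|^2-\|z^\rho\|^2\le\kappa^2(\|q^\rho\|^2-\|\mathsf g\|^2)\le\kappa^2\|\beta\|^2 .
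\end{gathered}
\end{equation}
If $G$ does not depend on $q$, then $\|\mathsf G\|\le\kappa\|z^\rho\|$, so $x^\rho_T=0$. In that case the terms containing $x_T^\rho$ below are absent.

We have $\|\beta\|\le C\eps^{1/2}$ and $[\beta]\le C\eps^{2/3}$. By Lemma \ref{absorb}, $\|y^\rho_{T-\rho}\|^2=o(\eps)$ uniformly in $\rho$. Modify the data $(0,\beta,0,(\mathsf G,\mathsf g))$ by Lemma \ref{close}, so that the solution vanishes at $T-\rho$, and extend them by zero. Add the drift $b(\cdot,X,\zeta+\zeta^\rho,u)-b(\cdot,\Theta,u)$ and call the result $\tilde\pi$. Take $\tilde\eta=\beta$, $\tilde\xi=0$ and $\tilde u=0$. As for \eqref{small},
\[
\|\tilde\Theta-(0,\zeta^\rho)\|+\|\tilde x_T-x^\rho_T\|+\|\tilde y_0\|=O(\sqrt\rho),\qquad
\|\tilde\cR\|\le\|y^\rho_{T-\rho}\|+O(\sqrt\rho).
\]
Also $2\|\tilde w\|^2\le C_1\|\beta\|^2$.

Let $\rho\to0$ with $\eps$ fixed. Since $\E[x^\rho_T|\F^W_{T-\rho}]=0$, the variables $x^\rho_T$ tend weakly to $0$ in $L^2$. The Lipschitz continuity of $\phi_x,\psi_x$ and \eqref{energy} then show that the increments of $\E\phi(x_T)$ and $\E\psi(x_T)$ are at most $C\eps+o(1)$ in absolute value. The increment of the running cost is bounded by
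\[
C\|\zeta^\rho\|^2+C\,\E\int_{T-\rho}^T\mathsf k^2dt+o(1),
\]
and that of $\E\lambda(\eta)$ by $C\eps$. Thus $\limsup_{\rho\to0}(|\tilde J|+|\tilde\cC|)\le C\eps$.

By \eqref{growth}, the first three lines of \eqref{vi} are at most
\[
\mu_0c_L\|\zeta^\rho\|^2+\Lambda(\Phi)\|x_T^\rho\|^2+o(1).
\]
By \eqref{energy} this is at most $c_T\|\beta\|^2+o(1)$. Finally, martingale convergence gives $\E[Y1_{A_\rho}]\to\eps\E Y$ for $Y\in L^1(\F_T)$. If $Y$ is the left side of the asserted inequality, \eqref{vi} therefore yields $\eps\E[1_DY]+o(\eps)\ge0$. Divide by $\eps$, let $\eps\to0$, and vary $D$.
\end{proof}

\subsubsection{Maximum principle}

Let $H,\Phi,\Gamma$ be given by \eqref{ham}. A star on a coefficient denotes evaluation at $(t,\Theta^*_t,u^*_t)$. The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dm_t&=H_x^*dt-H_z^*dB_t+p_tdW_t,& m_T&=-\Phi_x(x_T^*),\\
dr_t&=H_y^*dt+H_q^*dW_t-\delta_tdB_t,& r_0&=\Gamma_y(y_0^*).
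\end{aligned}\right.
\end{equation}
For $\zeta=(z,q)$ and $v\in K$, put
\begin{align*}
\cE(t,\zeta,v)&=H(t,X_t^*,\zeta_t^*+\zeta,v)-H^*-\ip{H^*_\zeta}\zeta,\\
\Delta S(t,\zeta,v)&=(\Delta G,\Delta g)=S(t,X_t^*,\zeta_t^*+\zeta,v)-S^*,
\end{align*}
and
\[
\sigma=\binom{-\Delta G}{q},\quad\tau=\binom z{-\Delta g},\quad
\sigma'\zeta=\binom{-G^*_\zeta\zeta}q,\quad\tau'\zeta=\binom z{-g^*_\zeta\zeta}.
\]
For symmetric matrices $P^+,P^-$ of order $n+k$, the corrected Hamiltonian is
\[
\mathbb H(t,v)=\sup_\zeta\big\{\cE(t,\zeta,v)+\ip{P^+\sigma}\sigma-\ip{P^-\tau}\tau\big\}\in(-\infty,\infty].
\]

\begin{definition}
Under (H4), $(P^+,P^-)$ is a \emph{second-order pair} at $(t,\omega)$ if $\mathbb H(t,u_t^*)=0$ and, for both signs and all $\zeta$,
\begin{equation}\label{lmi}
\tfrac12H^*_{\zeta\zeta}[\zeta,\zeta]+\ip{P^\pm\sigma'\zeta}{\sigma'\zeta}-\ip{P^\pm\tau'\zeta}{\tau'\zeta}\le0 .
\end{equation}
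\end{definition}

Such pairs always exist. Indeed, $P_0=\mathrm{diag}(I_n,-I_k)$ satisfies
\begin{equation}\label{P0}
\ip{P_0\sigma}\sigma-\ip{P_0\tau}\tau=|\Delta S(t,\zeta,v)|^2-|\zeta|^2\le\frac{|\Delta S(t,0,v)|^2}{1-\kappa}-(1-\kappa)|\zeta|^2 .
\end{equation}
By (H1) and (H4), $\cE(t,\zeta,u^*_t)/|\zeta|^2$ is bounded in $\zeta$. So $P^\pm=NP_0$ is a second-order pair for large $N=N(t,\omega)$, and it makes $\mathbb H(t,\cdot)$ finite.

\begin{theorem}\label{main}
Assume (H1)--(H3), and let $(\xi^*,\eta^*,u^*)$ be optimal. There is $\mu=(\mu_0,\mu_1,\mu_2)\ne0$ with $\mu_0\ge0$ such that \eqref{adj} has a unique solution and the following statements hold for almost every $(t,\omega)$.
\begin{itemize}
\item[(i)] If (H4) holds, then for every second-order pair
\[
\mathbb H(t,u_t^*)=\min_{v\in K}\mathbb H(t,v).
\]
\item[(ii)] Let $d=l=1$. For $v\in K$ and either sign, let $\zeta^\pm$ be the unique solution of $\zeta=\pm\Delta S(t,\zeta,v)$. Then
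\[
H(t,X_t^*,\zeta_t^*+\zeta^\pm,v)-H^*-\ip{H_\zeta^*}{\zeta^\pm}\ge0 .
\]
\item[(iii)] Suppose that $G$ does not depend on $u$ or $g$ does not depend on $z$. Suppose also that $g$ does not depend on $u$ or $G$ does not depend on $q$. Then
\[
H(t,\Theta_t^*,v)-H^*+c_*|S(t,\Theta^*_t,v)-S^*|^2\ge0\qquad(v\in K).
\]
\item[(iv)] Each of the following holds whenever its constant is defined as in \eqref{cT}:
\begin{align*}
\mu_0(\lambda(\eta)-\lambda(\eta^*))+\ip{r_T}{\eta-\eta^*}+c_T|\eta-\eta^*|^2&\ge0\qquad(\eta\in K_2),\\
\mu_0(\chi(\xi)-\chi(\xi^*))-\ip{m_0}{\xi-\xi^*}+c_0|\xi-\xi^*|^2&\ge0\qquad(\xi\in K_1).
\end{align*}
\item[(v)] If $K$ is convex, then $\ip{H_u^*}{v-u^*_t}\ge0$ on $K$. If $K_2$ is convex, then $\ip{\mu_0\lambda_y(\eta^*)+r_T}{\eta-\eta^*}\ge0$ on $K_2$. If $K_1$ is convex, then $\ip{\mu_0\chi_x(\xi^*)-m_0}{\xi-\xi^*}\ge0$ on $K_1$.
\end{itemize}
If the constraints \eqref{constr} are absent, one may take $\mu_0=1$.
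\end{theorem}

\begin{proof}
\emph{The adjoint equation.} Take $(\mu,\bp)$ from Lemma \ref{conv}. In the limit, \eqref{stat} holds at $w^*$ with $e=0$. Regard $H^*_\Theta$, formed with $\bp$, as given. Then \eqref{adj} is a system of the type \eqref{lin}; let $(\hat m,\hat r,\hat p,\hat\delta)$ be its solution. By \eqref{ito}, applied to $\ip{\hat m}{\tilde x}+\ip{\hat r}{\tilde y}$, the left side of \eqref{stat} equals $\ip{\hat\bp}{\tilde\pi}$, where
\[
\hat\bp=(-\hat m_0,\hat r_T,(\hat m,\hat r),(\hat p,\hat\delta)).
\]
Hence $\hat\bp=\bp$. Thus \eqref{adj} holds, $\bp_0=-m_0$ and $\bp_T=r_T$. Conversely, every solution of \eqref{adj} satisfies \eqref{stat} with $e=0$, so uniqueness follows from the injectivity of $\cA^\top$. Without constraints, $\mu=\mu_0>0$ and we can normalize.

\emph{Convergence of the frozen systems.} Pass to a subsequence along which $\Theta^j$, the controls, $\bp^j$ and $e^j$ converge almost everywhere. Fix $(t,\omega)$ where they converge and where Lemma \ref{local} holds for all $j$ and all $v_i$ with $i\le j$. Given $v\in K$, choose $i(j)\le j$ with $v_{i(j)}\to v$. Let $(S^j_i,\cE^j_i)$ be the corresponding positive systems; then $\vartheta_j\to0$. Let $(S_0,\cE_0)$ and $(S_1,\cE_1)$ be $(\Delta S,\cE)$ at $u^*_t$ and at $v$. By (H1), uniformly in $\zeta$,
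\begin{equation}\label{u1}
|S_i^j-S_i|=o(1),\qquad|\cE_i^j-\cE_i|\le o(1)(1+|\zeta|^2)\qquad(i=0,1).
\end{equation}

(i) Under (H4) we also have, uniformly in $\zeta$,
\begin{equation}\label{u2}
|S_0^j-S_0|\le o(1)|\zeta|,\qquad|\cE_0^j-\cE_0|\le o(1)|\zeta|^2 .
\end{equation}
For $|\zeta|\ge1$ this follows from \eqref{u1}. For $|\zeta|\le1$ it follows from Taylor's formula and the locally uniform convergence of $\nabla S^j_0$ and $\nabla^2\cE^j_0$.

Let $(P^+,P^-)$ be a second-order pair and let $\nu>0$. By \eqref{P0}, the matrices $P^\pm+\nu P_0$ satisfy the hypotheses of Lemma \ref{frozen}(a) for the limit system, with the margin $\nu(1-\kappa)|\zeta|^2$. By \eqref{u2}, they satisfy them for the $j$-th system when $j$ is large. That lemma, \eqref{u1} and \eqref{P0} give
\[
0\le\mathbb H(t,v)+\frac{\nu|S_1(0)|^2}{1-\kappa}+\sup_\zeta\big\{o(1)(1+|\zeta|^2)-\nu(1-\kappa)|\zeta|^2\big\}.
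\]
Let $j\to\infty$ and then $\nu\to0$. We obtain $\mathbb H(t,v)\ge0=\mathbb H(t,u_t^*)$.

(ii) By \eqref{u1}, the fixed points of the $\kappa$-contractions $\pm S^j_1$ converge to $\zeta^\pm$. Apply Lemma \ref{frozen}(b) and pass to the limit.

(iii) By the assumptions and \eqref{growth}, Lemma \ref{frozen}(c) applies to the $j$-th system with any $c>\mu^j_0c_L+\vartheta_j$. Let $c$ decrease to this value, and then let $j\to\infty$.

(iv) Let $j\to\infty$ in Lemma \ref{terminal} and use the density of $(\eta_i)$. The second inequality follows by symmetry.

(v) Let $K$ be convex. In \eqref{vi} vary only $u$, taking $\tilde u=s1_D(v_i-u^j)$ with $i\le j$ and $1_D$ adapted. Since $\mathcal N=O(s^2)$, letting $s\downarrow0$ gives
\[
\ip{H_u^j(t,\Theta_t^j,u_t^j)+e_t^{j,u}}{v_i-u_t^j}\ge0\quad\text{almost everywhere}.
\]
Let $j\to\infty$ and use density. The same argument applies to $\xi$ and $\eta$.
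\end{proof}

\begin{remark}
Part (v) is the conclusion of \cite{JWZ}, written with a single multiplier $\mu_0$ for the whole cost. If $S$ does not contain the control, (iii) is the minimum condition of \cite{ZS}, for our boundary conditions and constraints. For general $d,l$ and general coupling, our global condition on $u^*$ needs (H4). We make no claim of sufficiency.
\end{remark}

\section{Applications}

Write $\Delta H(v)=H(t,\Theta^*_t,v)-H^*$, and define $\Delta H_\zeta(v)$, $\Delta S(v)$ and $\Delta g(v)$ in the same way.

\subsection{Fully coupled systems with a semiconcave Hamiltonian}

The matrices can be eliminated from Theorem \ref{main}(i) in all dimensions when $H_{\zeta\zeta}$ is bounded above.

\begin{corollary}
Assume (H1)--(H4). Let $\Lambda_t\ge0$ satisfy $H_{\zeta\zeta}(t,X^*_t,\zeta,v)\le2\Lambda_tI$ for all $\zeta$ and $v\in K$. Then, almost everywhere,
\[
\Delta H(v)+\frac{|\Delta H_\zeta(v)|\,|\Delta S(v)|}{1-\kappa}+\frac{\Lambda_t|\Delta S(v)|^2}{(1-\kappa)^2}\ge0\qquad(v\in K).
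\]
\end{corollary}

\begin{proof}
Let $a=|\Delta H_\zeta(v)|$ and $R>|\Delta S(v)|/(1-\kappa)$. Take $P^\pm=NP_0$ with $N(1-\kappa)=\Lambda_t+a/(2R)$. By \eqref{P0} this is a second-order pair, and
\[
0\le\mathbb H(t,v)\le\sup_{s\ge0}\big\{\Delta H(v)+as+\Lambda_ts^2+N(1-\kappa)(R^2-s^2)\big\}=\Delta H(v)+aR+\Lambda_tR^2 .
\]
Let $R$ decrease to $|\Delta S(v)|/(1-\kappa)$.
\end{proof}

\subsection{A single BDSDE with state constraints}

Let $n=0$, so that only the equation for $(y,q)$ remains. Then (H3) holds by Lemma \ref{mono}, and Theorem \ref{main}(iii) and (iv) apply with $c_T=c_*$. In particular, under (H1), (H2) and $c_L=0$,
\[
H(t,\Theta_t^*,u_t^*)=\min_{v\in K}H(t,\Theta^*_t,v),\qquad
\mu_0\lambda(\eta^*)+\ip{r_T}{\eta^*}=\min_{\eta\in K_2}\{\mu_0\lambda(\eta)+\ip{r_T}\eta\}.
\]
For general $L$ we obtain an inequality of the form found by Peng \cite{Peng}, with an algebraic second-order adjoint.

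\begin{corollary}\label{peng}
Let $n=0$ and assume (H1), (H2), (H4). Almost everywhere, every symmetric $P$ such that
\[
\tfrac12H^*_{qq}[q,q]+\ip{Pg_q^*q}{g_q^*q}\le\ip{Pq}q\qquad(q\in\R^{k\times d})
\]
satisfies
\[
\Delta H(v)+\ip{P\Delta g(v)}{\Delta g(v)}\ge0\qquad(v\in K).
\]
If $d=1$, one may take the unique solution of $P=\frac12H^*_{qq}+\sum_{i=1}^l(g_q^{i,*})^\top Pg_q^{i,*}$, where $g^i$ is the $i$-th column of $g$.
\end{corollary}

\begin{proof}
For large $N$, $(P^+,P^-)=(-NI,-P)$ is a second-order pair. Hence
\[
\sup_q\big\{\cE(t,q,v)+\ip{P\Delta g(t,q,v)}{\Delta g(t,q,v)}-N|q|^2\big\}\ge0 .
\]
As $N\to\infty$ the supremum tends to the value at $q=0$, by continuity and quadratic growth. For $d=1$, the right side of the equation for $P$ is a $\kappa^2$-contraction in the operator norm.
\end{proof}

\subsection{Examples}

In these examples $0<\kappa<1$, $b=0$, the constraints \eqref{constr} are absent, and $\mu_0=1$. Lemma \ref{mono}(a) applies. We check each time that $J\equiv0$, so the zero control is optimal. Its state and adjoint processes vanish.

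\begin{example}[The constant $c_*$ is attained]
Let $n=0$, $k=d=1$, $l=2$, $g=(\kappa q,u)$ and $K=K_2=\{0,1\}$. Let
\[
J=\E\Big[\int_0^T\big((1-\kappa^2)q_t^2-u_t\big)dt-\eta+y_0^2\Big].
\]
By \eqref{iso}, $J=\E[\int_0^T(u^2-u)dt+\eta^2-\eta]=0$. Here $c_*=1$, and equality holds in (iii) at $v=1$ and in (iv) at $\eta=1$. It also holds in Corollary \ref{peng}, with $P=1$.
\end{example}

\begin{example}[The coupling term in $c_T$ is attained]
Let $n=k=d=l=1$, $G=\kappa q$, $g=0$, $K=K_1=\{0\}$ and $K_2=\{0,1\}$. Let
\[
J=\E[\kappa^{-2}x_T^2+y_0^2-\eta].
\]
Then $y_0=\E\eta$ and $x_T=-\kappa(\eta-\E\eta)$, so $J=0$. Here $c_*=0$ and $c_T=\kappa^2\Lambda(\Phi)=1$. Equality holds in (iv) at $\eta=1$.
\end{example}

\begin{example}[The structural assumption in (iii) cannot be dropped]
Let $n=k=d=l=1$, $G=u$, $g=\kappa z$, $K=\{0,1\}$ and $K_1=K_2=\{0\}$. Let $\varphi$ be smooth with compact support and equal to $\kappa^{-2}q^2$ for $|q|\le\kappa$. Let
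\[
J=\E\Big[\int_0^T(\varphi(q_t)-u_t)dt+x_T^2\Big].
\]
With $\bar u_t=\E[u_t|\F^W_t]$ we have $x_T=-\int_0^T\bar u\,dW$. Since $d(y+\kappa x)=(q-\kappa u)dW$ and $y_T=0$, it follows that $q=\kappa(u-\bar u)$. Thus
\[
J=\E\int_0^T\big[(u-\bar u)^2+\bar u^2-u\big]dt=0 .
\]
Here $c_*=0$ and $\Delta H(1)=-1$, so the inequality in (iii) fails. Part (ii) holds with equality at $v=1$, where $\zeta^\pm=(\pm1,\kappa)$. Part (i) is also sharp. For large $N$ the matrices $P^\pm=-N(\kappa,1)^\top(\kappa,1)$ form a second-order pair, and
\[
\mathbb H(t,1)=\sup_q\{\varphi(q)-1-N(q-\kappa)^2\}\longrightarrow0\qquad(N\to\infty).
\]
\end{example}

\begin{thebibliography}{99}\small
\bibitem{AG} A. Al-Hussein and B. Gherbal, Necessary and sufficient optimality conditions for relaxed and strict control of forward-backward doubly SDEs with jumps under full and partial information, \emph{J. Syst. Sci. Complex.} 33 (2020).
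\bibitem{Bal} A. V. Balakrishnan, On a new computing technique in optimal control, \emph{SIAM J. Control} 6 (1968), 149--173.
\bibitem{BP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.
\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.
\bibitem{HPW} Y. Han, S. Peng and Z. Wu, Maximum principle for backward doubly stochastic control systems with applications, \emph{SIAM J. Control Optim.} 48 (2010), 4224--4241.
\bibitem{Hu} M. Hu, Stochastic global maximum principle for optimization with recursive utilities, \emph{Probab. Uncertain. Quant. Risk} 2 (2017), article 1.
\bibitem{HJX} M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, \emph{SIAM J. Control Optim.} 56 (2018), 4309--4335.
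\bibitem{HLW} Y. Hu, F. Li and J. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition, arXiv:2609.21451.
\bibitem{JWZ} S. Ji, Q. Wei and X. Zhang, A maximum principle for controlled time-symmetric forward-backward doubly stochastic differential equation with initial-terminal sate constraints, \emph{Abstr. Appl. Anal.} 2012, article 537376; arXiv:1005.3085 (whose numbering we use).
\bibitem{JZ} S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, \emph{Commun. Inf. Syst.} 6 (2006), 321--338.
\bibitem{MR} C. Marinelli and M. R\"ockner, On the maximal inequalities of Burkholder, Davis and Gundy, \emph{Expo. Math.} 34 (2016), 1--26.
\bibitem{Mey} N. G. Meyers, Quasi-convexity and lower semi-continuity of multiple variational integrals of any order, \emph{Trans. Amer. Math. Soc.} 119 (1965), 125--149.
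\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields} 98 (1994), 209--227.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, \emph{C. R. Math. Acad. Sci. Paris} 336 (2003), 773--778.
\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), article 20.
\bibitem{Yong} J. Yong, Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions, \emph{SIAM J. Control Optim.} 48 (2010), 4119--4156.
\bibitem{ZS} L. Zhang and Y. Shi, Maximum principle for forward-backward doubly stochastic control systems and applications, \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 1174--1197.
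\bibitem{ZS2} L. Zhang and Y. Shi, General doubly stochastic maximum principle and its applications to optimal control of SPDEs, arXiv:1009.6061.
\end{thebibliography}

\end{document}
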